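\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bn}{\mathbf{n}}

\begin{document}
\title{The entropy of occupation numbers for one-dimensional\\ and weakly coupled lattice Fermi ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The momentum occupation numbers of an ideal gas are independent. We determine how far this fails for lattice fermions with a finite-range interaction, at any positive temperature, either in one dimension or at weak coupling. The entropy of the $N$ occupation numbers is the sum of their separate entropies plus half the log-determinant of their correlation matrix, with error $O(N^{-1+\eta})$ for every $\eta>0$. The determinant term is bounded. The law of the string is contiguous to that of an ideal gas, and the log-likelihood ratio is asymptotically a quadratic functional of Landau's form. An example shows that the entropy formula can fail for bosons by a multiple of $N$.
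\end{abstract}

\section{Introduction and basic facts}

A quantum gas in a box can be made to emit a classical message: one counts the particles in each plane wave and lists the results. Johnson and Suhov \cite{js1} proposed to treat this string of occupation numbers as an information source. For the ideal gas in the grand canonical ensemble the digits are independent, and they used this to recover the von Neumann entropy from a single string, by match lengths and by Lempel--Ziv parsing. Their sequel \cite{js2} conditions on the number of particles.

The same counts can be made when the particles interact. The density matrix is then no longer diagonal in the occupation numbers, and there is no explicit formula for their law. How much of the independence survives? A code which treats the digits $K_1,\dots,K_N$ as independent wastes $\sum_j\Ent(K_j)-\Ent(K)$ nats, where $\Ent$ is Shannon entropy. Since the interaction couples every mode to every other, one might expect a loss proportional to $N$, and for bosons this can happen. For fermions, under the conditions below, we show that the total loss is bounded, and we compute it up to a vanishing error.

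Let $\Lambda=(\Z/L\Z)^d$, and write $|x|$ for the sup-distance from $x\in\Lambda$ to $0$. Let $c_{x,s}$ be fermion annihilation operators, with spin $s\in\{1,\dots,q\}$. A \emph{mode} is a pair $j=(\bn,s)$ with momentum $\bn\in\Lambda$. We number the $N=qL^d$ modes in any order and put
\[
a_j=L^{-d/2}\sum_{x\in\Lambda}e^{-2\pi i\bn\cdot x/L}c_{x,s},\qquad K_j=a_j^*a_j .
\]
By a \emph{source} we mean a sequence of translation-invariant states $\omega=\omega^L$ which vanish on odd products of fields and satisfy
\begin{equation}\label{eq:two}
\omega(a_ia_j)=0,\qquad \omega(a_i^*a_j)=p_j\delta_{ij}.
\end{equation}
The Gibbs states of a translation-invariant Hamiltonian which conserves the number of particles of each spin form a source. The $K_j$ are commuting projections, so $\omega$ gives $K=(K_1,\dots,K_N)$ a law $P$ on $\{0,1\}^N$. Let $Q$ be the product of its marginals. This is the law of an ideal gas as in \cite{js1}, with energy levels chosen to give the means $p_j$. If $\cR$ is the correlation matrix of $K$, our entropy formula is
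\[
\Ent(K)=\sum_j\Ent(K_j)+\tfrac12\log\det\cR+O(N^{-1+\eta}).
\]
Without the error term, this is the identity satisfied by a Gaussian vector. We prove it for finite-range Gibbs ensembles at any positive temperature, with arbitrary coupling if $d=1$ and with small coupling (depending on the temperature) if $d\ge2$. It also holds for every rapidly clustering source, pure or mixed, if the digits are read with independent errors of fixed positive probability.

We now describe the closest earlier work. Datta and Suhov \cite{ds} identified the von Neumann entropy rate as the compression limit of a source of interacting qubits, working in the eigenbasis of the density matrix. The quantity $\Ent(K)$ lies between the von Neumann entropy and the quasi-free entropy $\sum_j\Ent(K_j)$, and these two generally differ by a multiple of $N$; see \cite{lr,jps}. In physics $\Ent(K)$ is called a diagonal entropy. It has been studied numerically and in solvable models, where it can fall short of the quasi-free value by a multiple of $N$ \cite{spr,ckc}. Fermionic central limit theorems, beginning with Hudson's \cite{hudson}, give quasi-free behaviour for a fixed number of modes. Flynn, Tang, Chandran and Laumann \cite{ftcl} argued, order by order in perturbation theory, that the R\'enyi entanglement entropy of a thin shell of modes is nearly additive, and suggested that Landau parameters enter the correction. None of these results controls the joint law of all $N$ digits of an interacting gas to constant order.

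Our proof uses Stein's method for mixing sequences \cite{stein}, iterated as by Tikhomirov \cite{tikh}. Fermi statistics enter through a bound on sums of squared expectations of products of fields, due to Hastings and O'Donnell \cite{ho} in degree four, and to Anschuetz, Chen, Kiani and King \cite{ackk} and Linz \cite{linz} in general.

Sections \ref{sec:prelim} and \ref{sec:main} contain the assumptions and results, and Sections \ref{sec:smooth}--\ref{sec:gibbs} the proofs. Bosons are treated in Section \ref{sec:bose}, and coding in Section \ref{sec:code}.

\section{Preliminary results}\label{sec:prelim}

Throughout, $\E$ and $\|\cdot\|_2$ refer to $P$, and $\eta\in(0,1/2)$ is arbitrary. Constants may depend on $\eta$ and on the source, but not on $L$ or on the modes involved. We write $\xi_j=K_j-p_j$ and $v_j=p_j(1-p_j)$. The covariance matrix of $K$ is $\Sigma$, and its diagonal part is $\Sigma_0$. Functions $g$ on $\{0,1\}^N$ are identified with operators $g(K)$. We put $\Delta_jg=g|_{K_j=1}-g|_{K_j=0}$ and $\Delta_J=\prod_{j\in J}\Delta_j$.

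Let $\gamma_1,\dots,\gamma_{2N}$ be the operators $c_{x,s}+c_{x,s}^*$ and $i(c_{x,s}^*-c_{x,s})$, and let $x_\alpha$ be the site of $\gamma_\alpha$. These are anticommuting self-adjoint unitaries, and their ordered products $\gamma_I$ (monomials) form a basis of the algebra. The automorphism $\pi_\alpha$ changes the sign of $\gamma_\alpha$ only, and $\Theta=\prod_\alpha\pi_\alpha$. Every operator can be written as
\[
B=\Pi_\alpha B+\gamma_\alpha\partial_\alpha B,\qquad
\Pi_\alpha=\tfrac12(1+\pi_\alpha),\quad
\partial_\alpha B=\tfrac12\big(\gamma_\alpha B-\Theta(B)\gamma_\alpha\big),
\]
where $\Pi_\alpha B$ and $\partial_\alpha B$ do not involve $\gamma_\alpha$. Both $\Pi_\alpha$ and $\partial_\alpha$ are contractions. We put $\Pi_X=\prod_{\alpha\in X}\Pi_\alpha$.

A \emph{signed mode} is $\sigma=(j,+)$ or $(j,-)$. Correspondingly $a_\sigma$ is $a_j^*$ or $a_j$, and $\bn(\sigma)$ is plus or minus the momentum of $j$. A \emph{signed set} $I$ is a set of distinct modes, each with a sign, and $a_I$ is the ordered product of the $a_\sigma$.

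\begin{definition}
For $0<\theta<1$, the noise operator is given by $T_\theta\gamma_I=\theta^{|I|}\gamma_I$.
\end{definition}

Since $T_\theta=\prod_\alpha(\theta+(1-\theta)\Pi_\alpha)$, it is positive and unital. The span of the monomials of a given degree is unchanged by an orthogonal change of generators. So the defining formula also holds for the generators $\tilde\gamma_\alpha$ built from the $a_j$. It follows that on functions of $K$ the operator $T_\theta$ averages over independent flips of the digits, each of probability $\epsilon=(1-\theta^2)/2$. It also follows that $T_\theta(a_Ig)=\theta^{|I|}a_IT_\theta g$ if $g$ does not depend on the digits in $I$. Expanding $g$ in products of the centred noisy digits, Parseval's identity reads
\begin{equation}\label{eq:pars}
\sum_J\big(\epsilon(1-\epsilon)\big)^{|J|}\,|T_\theta\Delta_Jg|^2=T_\theta|g|^2 .
\end{equation}

\begin{assumption}\label{ass:mix}
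For all $n$ and $m$ there is a constant $C_{n,m}$ such that
\[
|\omega(UB)-\omega(U)\omega(B)|\le C_{n,m}R^{-m}\|B\|
\]
whenever $R\ge1$, $U$ is a product of at most $n$ of the $\gamma_\alpha$ with $|x_\alpha|\le R$, and $B$ is a polynomial in the $\gamma_\alpha$ with $|x_\alpha|>2R$.
\end{assumption}

\begin{assumption}\label{ass:noise}
For some $\theta\in(0,1)$ independent of $L$, there are states $\omega_0$ with $\omega=\omega_0\circ T_\theta$.
\end{assumption}

We abbreviate this $T_\theta$ to $T$. No clustering is required of $\omega_0$.

\begin{proposition}\label{prop:basic}
A source satisfying Assumptions \ref{ass:mix} and \ref{ass:noise} has the following properties. Here $A$ is any set of modes and $k\notin A$.
\begin{enumerate}
\item[(a)] $\epsilon\le P(K_k=1\mid K_j,\,j\in A)\le1-\epsilon$.
\item[(b)] $\Sigma\ge\epsilon(1-\epsilon)$ as a quadratic form, and $|\Sigma_{ij}|\le C/N$ for $i\ne j$.
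\item[(c)] The best linear predictor $\ell_{k,A}=\sum_{j\in A}c_j\xi_j$ of $\xi_k$ has $|c_j|\le C/N$. Hence $|\ell_{k,A}|\le C$ and $\E\ell_{k,A}^2\le C/N$.
\item[(d)] If $\phi_J$ is a function of the digits in $J$ with $|\phi_J|\le1$, then $\sum_{|J|=n}|\E[\phi_J\Delta_Jg]|^2\le C_n\|g\|_2^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) and the lower bound on $\Sigma$ follow by conditioning on the string before the flips. Part (d) follows from \eqref{eq:pars}, because $\E[\phi_J\Delta_Jg]=\omega_0(T\phi_J\cdot T\Delta_Jg)$.

Let $\omega^T$ be the four-point function less its three Wick terms. By \eqref{eq:two}, $\Sigma_{ij}=\omega^T(a_i^*,a_i,a_j^*,a_j)$ for $i\neq j$. Take four $\gamma$'s, the first at the origin and the furthest at distance $D\ge12$. For one of $R=D/3,D/6,D/12$, none of them has $R<|x_\alpha|\le2R$. Assumption \ref{ass:mix} then gives $\omega^T=O(D^{-m})$ for all $m$. So $|\omega^T|$ has sum $O(N)$ over all quadruples, and the four Fourier coefficients contribute $O(N^{-2})$. This proves (b).

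The $c_j$ solve
\begin{equation}\label{eq:normal}
\sum_{j\in A}c_j\Sigma_{ji}=\Sigma_{ki},\qquad i\in A .
\end{equation}
By (b), $\sum c_j^2\le C/N$, so $\sum|c_j|\le C$. Isolating the term $j=i$ in \eqref{eq:normal} gives (c).
\end{proof}

\section{Main result}\label{sec:main}

The linear predictor $\ell_{k,A}$ has size $O(N^{-1/2})$. Our first theorem says that on this scale no nonlinear rule improves on it, even a rule which sees all the other digits.

\begin{theorem}\label{thm:reg}
Under Assumptions \ref{ass:mix} and \ref{ass:noise}, for every set $A$ of modes and every $k\notin A$,
\[
\big\|\,\E[\xi_k\mid K_j,\,j\in A]-\ell_{k,A}\,\big\|_2\le CN^{-1+\eta}.
\]
\end{theorem}

\begin{theorem}\label{thm:ent}
Under Assumptions \ref{ass:mix} and \ref{ass:noise}, $\log\det\cR$ is bounded, and
\begin{equation}\label{eq:ent}
\Ent(K)=\sum_j\Ent(K_j)+\tfrac12\log\det\cR+O(N^{-1+\eta}).
\end{equation}
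Moreover, the matrix $f=N(\Sigma^{-1}-\Sigma_0^{-1})$ has bounded entries, and
\begin{equation}\label{eq:landau}
\E\Big|\log\frac{P(K)}{Q(K)}+\frac1{2N}\sum_{i,j}f_{ij}\,\xi_i\xi_j+\frac12\log\det\cR\Big|\le CN^{-1/2+\eta}.
\end{equation}
\end{theorem}

By \eqref{eq:landau}, $-\log P(K)$ is an affine function of the occupation numbers plus a quadratic form of strength $1/N$ in their deviations, with an error tending to zero. This is the form of Landau's energy functional \cite{landau}. Here, however, the variables count bare particles, and we do not identify $f$ with the interaction function of quasi-particles.

Now let $H=H_0+\lambda V$. Each of $H_0$ and $V$ is the sum of the translates of a fixed self-adjoint polynomial in the fields near the origin, and conserves the number of particles of each spin. The term $H_0$ is quadratic and includes the chemical potential.

\begin{theorem}\label{thm:gibbs}
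Let $0<\beta<\infty$. The Gibbs states with density $\rho=e^{-\beta H}/\tr e^{-\beta H}$ satisfy Assumptions \ref{ass:mix} and \ref{ass:noise}, and hence Theorems \ref{thm:reg} and \ref{thm:ent}, in each of the following cases:
\begin{enumerate}
\item[(i)] $d=1$ and $\lambda$ is arbitrary;
\item[(ii)] $d$ is arbitrary and $|\lambda|\le\lambda_0$, for some $\lambda_0=\lambda_0(\beta,H_0,V)>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The determinant term need not tend to zero. Take $d=1$, $q=2$ and $H=\lambda\sum_x(c_{x,1}^*c_{x,1}-\frac12)(c_{x,2}^*c_{x,2}-\frac12)$. Then $p_j=1/2$, and distinct modes of equal spin are uncorrelated. Modes of opposite spin have correlation $-L^{-1}\tanh(\beta\lambda/4)$. So $\det\cR=1-\tanh^2(\beta\lambda/4)$, and
\[
\Ent(K)=N\log2-\log\cosh(\beta\lambda/4)+O(N^{-1+\eta}).
\]
For $\lambda\neq0$ the von Neumann entropy is smaller than this by a multiple of $N$.
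\end{remark}

\begin{remark}
If a source $\omega$ satisfies Assumption \ref{ass:mix}, then $\omega\circ T_\theta$ satisfies both assumptions, since $T_\theta(UB)=T_\theta(U)T_\theta(B)$ for disjoint supports. So our theorems apply to any such source read through a binary symmetric channel with fixed error probability in $(0,1/2)$.

Assumption \ref{ass:noise} cannot simply be dropped. Take $q=3$, and put the sites independently in the uniform mixture of their four even configurations. Any two spin components are then maximally mixed, so $\cR$ is the identity. But $\sum_jK_j$ is even, so Theorems \ref{thm:reg} and \ref{thm:ent} both fail.
\end{remark}

Theorems \ref{thm:reg} and \ref{thm:ent} rest on three lemmas, in which both assumptions are in force. The first is a smoothing bound.

\begin{lemma}\label{lem:smooth}
Fix integers $m,n,w\ge0$. Let $B=\sum c_{I,J}\,a_I\Delta_Jg$ with $|c_{I,J}|\le1$, where in each term $I$ is a signed set of size $m$, $|J|=n$, and $\Delta_Jg$ does not depend on the digits in $I$. Suppose that each $J$ occurs in $O(1)$ terms and each $I$ in $O(N^w)$ terms. Then for every state $\nu$,
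\[
|\nu(TB)|\le CN^{(\lfloor m/2\rfloor+w)/2}\,\nu(T|g|^2)^{1/2}.
\]
If $m$ is even and one mode belongs to every $I$, then $m$ may be replaced by $m-1$ in the bound.
\end{lemma}

The second is a finite expansion, which replaces Wick's rule. Put $\delta_\sigma B=a_\sigma B-\Theta(B)a_\sigma$.

\begin{lemma}\label{lem:exp}
Fix $r\ge2$ and $M$. For odd $n$ with $3\le n<r$ there are coefficients $b(\sigma;\sigma_1,\dots,\sigma_n)=O(N^{(1-n)/2+\eta})$, vanishing unless $\bn(\sigma)=\sum_i\bn(\sigma_i)$ in $\Lambda$, such that for every odd $B$
\begin{align*}
\omega(a_\sigma B)={}&\omega(a_\sigma a_\sigma^*)\,\omega(\delta_\sigma B)
+\sum_n\sum_{\sigma_1,\dots,\sigma_n}b(\sigma;\sigma_1,\dots,\sigma_n)\,\omega(\delta_{\sigma_n}\cdots\delta_{\sigma_1}B)\\
&+O\Big(N^{-M}\|B\|+N\max_{\alpha_1,\dots,\alpha_r}\|T\partial_{\alpha_r}\cdots\partial_{\alpha_1}B\|\Big).
\end{align*}
\end{lemma}

The third combines them into an approximate Gaussian integration by parts for $P$. Define
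\[
e_k(g)=\E[\xi_kg]-\sum_j\Sigma_{kj}\,\E[\Delta_jg],\qquad
\varepsilon(g)=N^{-1+\eta}\|g\|_2+N^{-2}\|g\|_\infty .
\]

\begin{lemma}\label{lem:stein}
If $g$ does not depend on $K_k$, then $|e_k(g)|\le C\varepsilon(g)$. For arbitrary $g$, we have $N^{-1}\sum_k|e_k(g)|\le C\varepsilon(g)$.
\end{lemma}

\section{Proof of the smoothing bound}\label{sec:smooth}

We begin with the bound of \cite{ho,ackk,linz}. We need it in odd degree too, so we include a short proof.

\begin{lemma}\label{lem:anti}
Let $\Gamma_1,\dots,\Gamma_n$ be anticommuting self-adjoint unitaries. For every state $\nu$, their ordered products satisfy $\sum_{|J|=m}|\nu(\Gamma_J)|^2\le C_mn^{\lfloor m/2\rfloor}$.
\end{lemma}

\begin{proof}
Multiply the $\Gamma_J$ by a phase to make them self-adjoint. Put
\[
y_J=\nu(\Gamma_J),\qquad A_S=\sum_{J\supset S,\ |J|=m}y_J\Gamma_J,\qquad \mu_t=\sum_{|S|=t}\nu(A_S^2).
\]
Then $\mu_m=\sum y_J^2$ and $\mu_0\ge\nu(A_\emptyset)^2=\mu_m^2$. For $|S|=t<m$ we have $(m-t)A_S=\sum_{\alpha\notin S}A_{S\cup\{\alpha\}}$, so Cauchy--Schwarz gives $\mu_t\le Cn\mu_{t+1}$. By inclusion--exclusion,
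\[
\sum_{t'\ge t}(-1)^{t'-t}\binom{t'}{t}\mu_{t'}=\sum_{|I\cap J|=t}y_Iy_J\,\nu(\Gamma_I\Gamma_J).
\]
If $m-t$ is odd, then $\Gamma_I$ and $\Gamma_J$ anticommute and the right side vanishes. In that case $\mu_t\le C\max_{t'>t}\mu_{t'}$. So in descending from $t=m$ to $t=0$ we lose a factor $n$ only $\lfloor m/2\rfloor$ times. Hence $\mu_m^2\le\mu_0\le Cn^{\lfloor m/2\rfloor}\mu_m$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
Each $a_I$ is a combination of $2^m$ monomials of degree $m$ in the $\tilde\gamma_\alpha$, and each monomial occurs for at most $2^m$ signed sets. So for any state $\nu'$, Lemma \ref{lem:anti} gives
\begin{equation}\label{eq:aI}
\sum_{|I|=m}|\nu'(a_I)|^2\le CN^{\lfloor m/2\rfloor}.
\end{equation}
Suppose that $m$ is even and the sum is restricted to sets containing a fixed mode. Then every monomial contains one of two fixed generators $\tilde\gamma$. Up to a phase, it is a product of $m-1$ of the anticommuting self-adjoint unitaries $i\tilde\gamma\tilde\gamma_\alpha$, where $\tilde\gamma_\alpha\ne\tilde\gamma$. So the bound \eqref{eq:aI} then holds with $m-1$ in the exponent.

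We use the noise in two halves. Put $T'=T_{\sqrt\theta}$ and $h_I=\sum_Jc_{I,J}T'\Delta_Jg$, so that $TB=\theta^m\sum_Ia_IT'h_I$. By Cauchy--Schwarz and \eqref{eq:pars},
\begin{equation}\label{eq:hI}
\sum_I|h_I|^2\le CN^w\,T'|g|^2\qquad\text{pointwise.}
\end{equation}
For $y\in\{0,1\}^N$ define an operator and a state by
\[
M_y=\prod_j\Big(\frac{1+\theta(2y_j-1)(2K_j-1)}2\Big)^{1/2},\qquad
\nu_y(\cdot)=\frac{\nu(M_y\cdot M_y)}{\nu(M_y^2)}.
\]
We have $\sum_yh(y)M_y^2=T'h$. Multiplying $a_j$ or $a_j^*$ on both sides by the $j$th factor of $M_y$ multiplies it by $\frac12\sqrt{1-\theta^2}$. Since $h_I$ does not depend on the digits in $I$, it follows that $\sum_yh_I(y)M_ya_IM_y=(1-\theta^2)^{m/2}a_IT'h_I$. Therefore
\[
|\nu(TB)|\le C\sum_y\nu(M_y^2)\sum_I|h_I(y)|\,|\nu_y(a_I)|.
\]
Apply Cauchy--Schwarz in $I$, using \eqref{eq:aI} and \eqref{eq:hI}. Then apply it in $y$, using $T'T'=T$.
\end{proof}

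\section{Proof of the integration by parts formula}\label{sec:stein}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
Put $R=N^{\eta/(dr)}$ and $Y_t=\{\alpha:|x_\alpha|\le2^tR\}$. A functional \emph{of level $t$} is one of the form $B\mapsto\omega(U\Pi_XB)$, where $X\subset Y_t$ and $U$ is a product of at most $t+1$ generators from $Y_t$. Let $Y=Y_{t+1}$ and $X(\alpha)=X\cup\{\alpha'\in Y:\alpha'<\alpha\}$. Telescoping gives
\[
\Pi_X=\Pi_Y+\sum_{\alpha\in Y\setminus X}\gamma_\alpha\Pi_{X(\alpha)}\partial_\alpha .
\]
Using this for $X$ and for $\emptyset$, we find for any $B$ that
\begin{align*}
\omega(U\Pi_XB)={}&\omega(U)\omega(B)+\big[\omega(U\Pi_YB)-\omega(U)\omega(\Pi_YB)\big]\\
&+\sum_{\alpha\in Y\setminus X}\omega(U\gamma_\alpha\Pi_{X(\alpha)}\partial_\alpha B)
-\omega(U)\sum_{\alpha\in Y}\omega(\gamma_\alpha\Pi_{\emptyset(\alpha)}\partial_\alpha B).
\end{align*}
By Assumption \ref{ass:mix}, the bracket is $O(N^{-M'}\|B\|)$ for every $M'$. The last line consists of $O(R^d)$ functionals of level $t+1$, applied to derivatives of $B$, with coefficients of modulus at most $1$.

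Start from $U=\gamma_\alpha$ with $x_\alpha=0$ and $X=\emptyset$, and iterate $r$ times. We obtain
\begin{equation}\label{eq:pos}
\omega(\gamma_\alpha B)=\sum_{n<r}\ \sum_{\alpha_1,\dots,\alpha_n}\tilde b(\alpha;\alpha_1,\dots,\alpha_n)\,\omega(\partial_{\alpha_n}\cdots\partial_{\alpha_1}B)+O(N^{-M-2}\|B\|)+\mathrm{Rem}.
\end{equation}
The coefficients do not depend on $B$, and $\sum|\tilde b|=O(N^\eta)$. The term Rem is a sum of $O(N^\eta)$ functionals of level $r$, applied to $r$-fold derivatives $B'$ of $B$. To bound these, use the identity
\[
T(\gamma_\alpha A)=\theta\gamma_\alpha\Pi_\alpha TA+\theta^{-1}\partial_\alpha TA
\]
and the fact that $T$ commutes with $\Pi_X$. By Assumption \ref{ass:noise},
\[
|\omega(U\Pi_XB')|\le\|T(U\Pi_XB')\|\le(2/\theta)^{r+1}\|TB'\| .
\]

Translating \eqref{eq:pos} gives it for all $\alpha$, with translation-invariant coefficients. For odd $B$, only odd $n$ contribute. Now write $a_\sigma$ in terms of the $\gamma_\alpha$, and each $\partial_\alpha$ in terms of the $\delta_{\sigma'}$. All the Fourier coefficients are $O(N^{-1/2})$. So the new coefficients are $O(N^{-(n+1)/2}\cdot N\cdot N^\eta)$, and the errors grow by a factor $O(N^{1/2})$. The sum over translations enforces the momentum constraint.

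Finally, take $B=a_{\sigma_1}^*$, whose derivatives of order two or more vanish. This shows that $b(\sigma;\sigma_1)=\omega(a_\sigma a_{\sigma_1}^*)+O(N^{-M-1})$. By \eqref{eq:two}, the term $n=1$ has the stated form.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
Let $h$ be independent of the digits in $I$, and let $j$ be the mode of $\sigma$. If $j\notin I$, then $\delta_\sigma(a_Ih)=\pm a_{I\cup\sigma}\Delta_jh$, and we say that $j$ is \emph{created}. If $j\in I$, the result is $0$ or $\pm a_{I\setminus j}h$, and in the latter case $j$ is \emph{deleted}. In a non-zero term a deleted mode is never created again, because the function no longer depends on that digit.

\emph{Step 1: the errors.} Let $|I|\le3$. Then $\partial_{\alpha_r}\cdots\partial_{\alpha_1}(a_Ih)$ is a sum of terms $O(N^{-r/2})\,a_{I'}\Delta_Jh$, one for each sequence of $r$ signed modes. Group the terms according to $|I'|$, the number $t$ of created modes which survive, and the number $w$ which are created and then deleted. We have $t+2w\le r$ and $|I'|\le t+3$. Within a group, each $J$ occurs $O(1)$ times and each $I'$ occurs $O(N^w)$ times. Since $\|A\|\le2\sup_\nu|\nu(A)|$, Lemma \ref{lem:smooth} gives
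\[
\|T\partial_{\alpha_r}\cdots\partial_{\alpha_1}(a_Ih)\|\le CN^{(3-r)/4}\|h\|_\infty .
\]
Below we apply Lemma \ref{lem:exp} to $O(N^3)$ such operators, with bounded coefficients and $\|h\|_\infty\le8\|g\|_\infty$. Fix $r$ and $M$ so large that the total error is $O(N^{-2}\|g\|_\infty)$. From now on Lemma \ref{lem:smooth} is used with $\nu=\omega_0$, for which $\nu(T|g|^2)=\|g\|_2^2$.

\emph{Step 2: the first expansion.} Suppose that $g$ does not depend on $K_k$, and apply Lemma \ref{lem:exp} to $\E[K_kg]=\omega(a_k^*\cdot a_kg)$. The leading term is $p_k\E g$. A term of order $n$ is a multiple of $\omega(a_I\Delta_Jg)$, where $|I|$ is even, $k\notin J$ and $I\setminus k\subset J$.

Put $t=|I\setminus k|$ and $w=|J|-t$. Then $t+2w$ is $n$ if $k\in I$, and $n-1$ otherwise. In both cases $\lfloor t/2\rfloor+w=(n-1)/2$. Group the terms by $n$ and $t$, noting that $k\in I$ exactly when $t$ is odd. Each $J$ occurs $O(1)$ times and each $I$ occurs $O(N^w)$ times. By Lemma \ref{lem:smooth}, in its second form when $k\in I$, a group contributes at most
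\[
CN^{(1-n)/2+\eta}\,N^{(n-1)/4}\,\|g\|_2 .
\]
For $n\ge5$ this is $O(N^{-1+\eta}\|g\|_2)$. For $n=3$, the group $t=0$ has the form $\sum_{j\ne k}b_j\E[\Delta_jg]$, with coefficients $b_j$ independent of $g$.

\emph{Step 3: the second expansion.} There remain the terms with $n=3$ and $t\ge1$. In each of them choose a signed mode $\sigma$ in $I\setminus k$, whose mode we call the \emph{pivot}. Apply Lemma \ref{lem:exp} to $\omega(a_\sigma\cdot a_{I\setminus\sigma}\Delta_Jg)$. The pivot lies in $J$, so any derivative at the pivot gives zero. In particular the leading term vanishes.

A term of order $n'\ge3$ is a multiple of $\omega(a_{I'}\Delta_{J'}g)$, with total coefficient $O(N^{-1+(1-n')/2+2\eta})$. Put $t'=|I'\setminus k|$ and $w'=|J'|-t'$, and group the terms by $n',t',w'$. Altogether $3+n'$ derivatives have been applied. Each of the $t'$ surviving modes used one. Each of the other $w'$ modes of $J'$ used two, except the pivot, which used one. Hence $t'+2w'-1\le n'+3$. As $n'$ is odd,
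\[
\lfloor t'/2\rfloor+w'-1\le(n'+1)/2 .
\]

Each $J'$ occurs $O(1)$ times. We claim that each $I'$ occurs only $O(N^{w'-1})$ times. Indeed, choose the $w'-1$ modes of $J'\setminus I'$ other than the pivot. This leaves $O(1)$ possibilities for the last $n'$ derivatives, and their momenta determine that of the pivot. By Lemma \ref{lem:smooth}, the group contributes at most
\[
CN^{-1+(1-n')/2+2\eta}\,N^{(n'+1)/4}\|g\|_2=CN^{-(n'+1)/4+2\eta}\|g\|_2\le CN^{-1+2\eta}\|g\|_2 .
\]
Since $\eta$ is arbitrary, we have shown that
\begin{equation}\label{eq:bj}
\Big|\E[\xi_kg]-\sum_{j\ne k}b_j\E[\Delta_jg]\Big|\le C\varepsilon(g).
\end{equation}

\emph{Step 4: the coefficients.} Take $g=\sum_{j\ne k}c_j\xi_j$ with $\sum|c_j|^2=1$. Then $\|g\|_2\le C$ and $\|g\|_\infty\le\sqrt N$. So \eqref{eq:bj} gives $\sum_{j\ne k}|b_j-\Sigma_{kj}|^2\le CN^{-2+2\eta}$. By Proposition \ref{prop:basic}(d) we may therefore replace $b_j$ by $\Sigma_{kj}$ in \eqref{eq:bj}. This is the first assertion.

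\emph{Step 5: general $g$.} Write $g=g_k+\phi_k\Delta_kg$, where $\phi_k=K_k-1+p_k$ and $g_k=(1-p_k)g|_{K_k=1}+p_kg|_{K_k=0}$. Since $\xi_k\phi_k=v_k$,
\[
e_k(g)=e_k(g_k)-\sum_{j\ne k}\Sigma_{kj}\,\E[\phi_k\Delta_j\Delta_kg].
\]
By Proposition \ref{prop:basic}(a), $\varepsilon(g_k)\le C\varepsilon(g)$. By parts (b) and (d) and Cauchy--Schwarz, the moduli of the last sums add up over $k$ to at most $C\|g\|_2$. The second assertion follows.
\end{proof}

\section{Proof of the entropy formula}\label{sec:ent}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
Write $\ell=\ell_{k,A}=\sum_{j\in A}c_j\xi_j$. Let $g$ be a function of the digits in $A$. By \eqref{eq:normal}, Proposition \ref{prop:basic}(c) and Lemma \ref{lem:stein},
\begin{equation}\label{eq:ell}
\E[\ell g]-\sum_{i\in A}\Sigma_{ki}\E[\Delta_ig]=\sum_{j\in A}c_je_j(g)=O(\varepsilon(g)).
\end{equation}
Subtracting this from $e_k(g)$ gives $|\E[(\xi_k-\ell)g]|\le C\varepsilon(g)$. Now take $g=\E[\xi_k\mid K_j,\,j\in A]-\ell$, which is bounded. We get $\|g\|_2^2\le CN^{-1+\eta}\|g\|_2+CN^{-2}$, and the theorem follows.
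\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
By Proposition \ref{prop:basic}, the eigenvalues of $\cR$ lie in a fixed compact subset of $(0,\infty)$. Their sum is $N$, so $-\log\det\cR$ is comparable to $\sum_{i\ne j}\Sigma_{ij}^2$, which is bounded. With $\Sigma_1=\Sigma-\Sigma_0$, the identity
\[
\Sigma^{-1}-\Sigma_0^{-1}=\Sigma_0^{-1}\big(\Sigma_1\Sigma^{-1}\Sigma_1-\Sigma_1\big)\Sigma_0^{-1}
\]
shows that $f$ has bounded entries.

Next we bound two moments of $\ell=\ell_{k,A}$. We have $|\Delta_i\ell^3|\le CN^{-1}(\ell^2+N^{-2})$, so \eqref{eq:ell} with $g=\ell^3$ gives $\E\ell^4\le CN^{-2}+CN^{-1+\eta}(\E\ell^4)^{1/2}$. Also $\Delta_i\ell^2=2c_i\ell+O(N^{-2})$ and $\E\ell=0$, so \eqref{eq:ell} with $g=\ell^2$ gives the same upper bound for $|\E\ell^3|$. Hence
\begin{equation}\label{eq:mom}
\E\ell^4+|\E\ell^3|\le CN^{-2+2\eta}.
\end{equation}

For each $k$ take $A=\{1,\dots,k-1\}$, and put
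\[
u_k=\E[\xi_k\mid K_1,\dots,K_{k-1}],\quad \ell_k=\ell_{k,A},\quad w_k=u_k-\ell_k,\quad s_k=\E\ell_k^2=O(1/N).
\]
Then $w_k$ is bounded and orthogonal to $\ell_k$, and $\E w_k^2\le CN^{-2+2\eta}$ by Theorem \ref{thm:reg}. With \eqref{eq:mom} and Cauchy--Schwarz, this shows that $\E u_k^2-s_k$, $\E u_k^3$ and $\E u_k^4$ are all $O(N^{-2+2\eta})$.

When $p$ and $p+u$ lie in $[\epsilon,1-\epsilon]$, the relative entropy of a Bernoulli$(p+u)$ law with respect to a Bernoulli$(p)$ law is $u^2/(2p(1-p))+c(p)u^3+O(u^4)$, with $c(p)$ bounded. The chain rule for relative entropy therefore gives
\[
\sum_j\Ent(K_j)-\Ent(K)=D(P\|Q)=\sum_k\frac{s_k}{2v_k}+O(N^{-1+2\eta}).
\]
Gram--Schmidt orthogonalisation of the $\xi_k$ gives
\begin{equation}\label{eq:chol}
\det\cR=\prod_k\Big(1-\frac{s_k}{v_k}\Big),\qquad
\sum_{i,j}(\Sigma^{-1})_{ij}\xi_i\xi_j=\sum_k\frac{(\xi_k-\ell_k)^2}{v_k-s_k}.
\end{equation}
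Since $s_k=O(1/N)$ and $\eta$ is arbitrary, the first identity proves \eqref{eq:ent}.

By \eqref{eq:chol}, the expression inside the modulus in \eqref{eq:landau} is $\sum_k(F_k-G_k)$, where
\[
F_k=\log\Big(1+\frac{u_k\xi_k}{v_k}\Big),\qquad
G_k=\frac{\xi_k^2}{2v_k}-\frac{(\xi_k-\ell_k)^2}{2(v_k-s_k)}-\frac12\log\Big(1-\frac{s_k}{v_k}\Big).
\]
The argument of the first logarithm is at least $\epsilon$. Expand both terms, using $\xi_k^2-v_k=(1-2p_k)\xi_k$. We find that
\[
F_k-G_k=\xi_kz_k+O\big(|w_k\ell_k|+w_k^2+|\ell_k|^3+N^{-1}|\ell_k|+N^{-2}\big),
\]
where
\[
z_k=\frac{w_k}{v_k}-\frac{(1-2p_k)(\ell_k^2-s_k)}{2v_k^2}.
\]
Each error term has mean $O(N^{-3/2+\eta})$. The variable $z_k$ depends only on $K_1,\dots,K_{k-1}$, and $\|z_k\|_2\le CN^{-1+\eta}$. So the martingale $\sum_k(\xi_k-u_k)z_k$ has $L^2$ norm $O(N^{-1/2+\eta})$. Also $\sum_k\E|u_kz_k|=O(N^{-1/2+\eta})$. This proves \eqref{eq:landau}.
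\end{proof}

\section{Gibbs ensembles}\label{sec:gibbs}

We now prove Theorem \ref{thm:gibbs}. The main point is Assumption \ref{ass:noise}: a fixed amount of noise can be removed from the Gibbs state without destroying its positivity. Clustering results of the kind we need are well known. In one dimension they go back to Araki \cite{araki}, and Kimura and Kuwahara \cite{kk} gave a proof by doubling and positivity. We supply proofs which cover fermions on a torus.

Fix $\kappa\ge1$ and $\mu>0$. For a set $Z$ of sites and $A=\sum_IA(I)\gamma_I$, put
\[
\|A\|_Z=\sum_I|A(I)|\,\kappa^{|I|}e^{\mu r_Z(I)},\qquad r_Z(I)=\max_{\alpha\in I}\dist(x_\alpha,Z),\quad r_Z(\emptyset)=0 .
\]
This norm is submultiplicative. Write $\gamma_\alpha(t)=e^{tH}\gamma_\alpha e^{-tH}$. The first part of the next lemma is essentially Araki's estimate.

\begin{lemma}\label{lem:time}
Let $|t|\le\beta$. If $d=1$, then $\|\gamma_\alpha(t)\|_{x_\alpha}\le C$. For any $d$ the same holds when $|\lambda|$ is small enough, depending on $\beta,\kappa,\mu$, and then $\|\gamma_\alpha(t)-e^{tH_0}\gamma_\alpha e^{-tH_0}\|_{x_\alpha}\le C|\lambda|$.
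\end{lemma}

\begin{proof}
Expand $\gamma_\alpha(t)=\sum_nt^n\operatorname{ad}_H^n(\gamma_\alpha)/n!$. The monomials of $H$ are even, with degree and diameter at most some $D$. Those touching a given site have bounded total weight, where the weight of a monomial is the modulus of its coefficient.

Let $d=1$, and consider an operator supported within distance $Dm$ of $x_\alpha$. The monomials of $H$ inside this interval have total weight $O(m+1)$, and those outside commute with the operator. The rest have weight $O(1)$ and increase $m$ by one. So the terms of order $n$ with $m$ increases have norm at most $\binom nmc^{n+m+1}(m+1)^{n-m}$. Summing over $n$ leaves the convergent series $\sum_mc(c^2\beta)^me^{c\beta(m+1)}/m!$.

For general $d$, note that $\operatorname{ad}_{H_0}$ preserves degree. The terms of order $n$ with $m$ factors $\lambda V$ have degree at most $Dm+1$ and radius at most $Dn$. So their norm is at most $\binom nm|\lambda|^mc^{n+m+1}(m+1)^n$. Summing over $n$ gives at most $C(C|\lambda|)^m$, and both claims follow.
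\end{proof}

The next lemma is an operator version of Dobrushin's induction for polymer models \cite{dob}.

\begin{lemma}\label{lem:pos}
Let $\rho$ be even and positive definite. Let $\tau_1,\dots,\tau_m$ be automorphisms, each of which changes the signs of some of the generators, and put $b_i=\rho^{-1/2}\tau_i(\rho^{1/2})$. Suppose that each pair $(i,I)$ with $b_i(I)\ne0$ is given a non-empty set of sites $X(i,I)$, such that:
\begin{enumerate}
\item[(a)] if $X(i,I)\cap X(j,J)=\emptyset$, then $i\ne j$, $I\cap J=\emptyset$ and $\tau_i\gamma_J=\gamma_J$;
\item[(b)] the numbers $|b_i(I)|4^{|X(i,I)|}$ have sum at most $C_0$ over $I$ for each $i$, and sum at most $C_0$ over $\{(i,I):x\in X(i,I)\}$ for each site $x$.
\end{enumerate}
Then $\prod_i(1-z\tau_i)\rho\ge0$ for $0\le z\le1/(2C_0^2)$.
\end{lemma}

\begin{proof}
Put $\Phi_i(A)=b_i\tau_i(A)b_i^*=\rho^{-1/2}\tau_i(\rho^{1/2}A\rho^{1/2})\rho^{-1/2}$. We must show that $\Xi=\prod_i(1-z\Phi_i)(1)$ is positive.

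A \emph{link} is a triple $e=(i,I,I')$. It has weight $w_e=-zb_i(I)\overline{b_i(I')}$ and support $X_e=X(i,I)\cup X(i,I')$, and it acts by $A\mapsto w_e\gamma_I\tau_i(A)\gamma_{I'}^*$. Then $\Xi$ is a sum over sets of links with distinct labels $i$, applied to $1$ in the order of their labels. Split each such set into components, joining links whose supports meet. All the monomials are even, so by (a) the term factorises into commuting contributions of the components. Hence $\Xi=\Xi_\Lambda$, where
\[
\Xi_Y=\sum_{\{X_1,\dots,X_n\}}W(X_1)\cdots W(X_n),
\]
summed over families of disjoint non-empty subsets of $Y$. Here $W(X)$ collects the connected sets of links with total support $X$. It is self-adjoint, by the symmetry $I\leftrightarrow I'$.

By (b), $\sum_{e:\,x\in X_e}|w_e|4^{|X_e|}\le2zC_0^2\le1$. Let $t_n$ be the maximum over $x$ of the sum of $\prod_e|w_e|2^{|X_e|}$ over connected sets of at most $n$ links covering $x$. Removing a link $e$ which covers $x$ leaves components which cover distinct sites of $X_e$. So
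\[
t_{n+1}\le\max_x\sum_{e:\,x\in X_e}|w_e|2^{|X_e|}(1+t_n)^{|X_e|},
\]
and $t_n\le1$ by induction. Thus $\sum_{X\ni x}\|W(X)\|2^{|X|}\le1$.

We now show, by induction on $|Y|$, that $\Xi_Y\ge\frac12\Xi_{Y\setminus x}\ge0$ for $x\in Y$. We have
\[
\Xi_Y=\Xi_{Y\setminus x}+\sum_{x\in X\subset Y}W(X)\,\Xi_{Y\setminus X}.
\]
The inductive hypothesis gives $0\le\Xi_{Y\setminus X}\le2^{|X|-1}\Xi_{Y\setminus x}$. Also $W(X)$ commutes with $\Xi_{Y\setminus X}$. So the sum is at least $-\frac12\Xi_{Y\setminus x}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gibbs}]
\emph{Assumption \ref{ass:noise}, in both cases.} Apply Lemma \ref{lem:pos} to the automorphisms $\pi_\alpha$. On even operators $\pi_\alpha$ is conjugation by $\gamma_\alpha$, so $b_\alpha=\gamma_\alpha(\beta/2)\gamma_\alpha$. Let $X(\alpha,I)$ be the set of sites of $I\cup\{\alpha\}$. Condition (a) is immediate, and (b) follows from Lemma \ref{lem:time} with $\kappa=4$ and $\mu=1$. Now
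\[
\prod_\alpha(1-z\pi_\alpha)=(1-z)^{2N}T_\theta^{-1},\qquad \theta=\frac{1-z}{1+z}.
\]
So $T_\theta^{-1}\rho$ is a density matrix for some $z>0$ independent of $L$. Since $T_\theta$ is symmetric with respect to the trace, the corresponding state is the required $\omega_0$.

\emph{Assumption \ref{ass:mix} in case (i).} We may suppose that $2R<L/2$, since otherwise $B$ is a scalar. Adjoin a second copy $\gamma'_\alpha$ of the generators. Let $\tilde\rho$ be the Gibbs density of $\tilde H=H+H'$. For integers $i\in[R,2R]$, let $\tau_i$ exchange the two copies at the sites $|x|\le i$. We use the generators $(\gamma_\alpha\pm\gamma'_\alpha)/\sqrt2$, in which $\tau_i$ is a change of signs.

The operator $W_i=\tau_i\tilde H-\tilde H$ is a bounded sum of monomials near $Z_i=\{i,-i\}$. We have $b_i=b(\beta/2)$, where $b(0)=1$ and $db/dt=-e^{t\tilde H}W_ie^{-t\tilde H}b$. So Lemma \ref{lem:time} and Gronwall's inequality give $\|b_i\|_{Z_i}\le C$, with $\kappa=1$ and $\mu=7$.

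Let $X(i,I)=\{x:\big||x|-i\big|\le r\}$, where $r=r_{Z_i}(I)$. Then $4^{|X(i,I)|}\le16e^{6r}$, which gives (b). If $X(j,J)$ avoids $Z_i$, then $\tau_i$ acts on $\gamma_J$ either trivially or as the exchange at all sites. That exchange fixes $b_j$, and hence each of its monomials. This gives (a).

Put $A=(U-U')B$, where $U'$ is the copy of $U$. Then $\tr(\tilde\rho A)=\omega(UB)-\omega(U)\omega(B)$, and $\tau_iA=-A$ for each of the $m\ge R-1$ values of $i$. The positive operator $\prod_i(1-z\tau_i)\tilde\rho$ has trace $(1-z)^m$. Its product with $A$ has trace $(1+z)^m\tr(\tilde\rho A)$. Therefore
\[
|\omega(UB)-\omega(U)\omega(B)|\le2\Big(\frac{1-z}{1+z}\Big)^{R-1}\|B\| .
\]

\emph{Assumption \ref{ass:mix} in case (ii).} We iterate the KMS condition, as in the high-temperature uniqueness proof in \cite{br}. Write $e^{-\beta H_0}\gamma_\alpha e^{\beta H_0}=\sum_{\alpha'}F_{\alpha\alpha'}\gamma_{\alpha'}$. Here $F$ is the exponential of a Hermitian translation-invariant matrix of finite range. The symbol of $(1+F)^{-1}$ is analytic near the real torus, so its entries decay exponentially, uniformly in $L$. Put $G=2F(1+F)^{-1}$. Choose $\mu>0$ and $C_1\ge1$ such that the rows of $G$ and of $(1+F)^{-1}$, weighted by $e^{\mu|x_\alpha-x_{\alpha'}|}$, have absolute sum at most $C_1$. Take $\kappa=2\sqrt{C_1}$.

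For odd $A$ we have $\omega(\gamma_\alpha A)=\omega(A\gamma_\alpha(-\beta))$ and $A\gamma_{\alpha'}=2\partial_{\alpha'}A-\gamma_{\alpha'}A$. Solving for $\omega(\gamma_\alpha A)$ gives
\begin{equation}\label{eq:kms}
\omega(\gamma_\alpha A)=\sum_{\alpha'}G_{\alpha\alpha'}\,\omega(\partial_{\alpha'}A)+\omega(A\zeta_\alpha),
\end{equation}
where $\zeta_\alpha$ is odd. By Lemma \ref{lem:time}, $\|\zeta_\alpha\|_{x_\alpha}\le1/4$ if $|\lambda|$ is small.

Let $B$ have definite parity, norm at most $1$, and support in a non-empty set $Y$. Put $u(J)=\omega(\gamma_JB)-\omega(\gamma_J)\omega(B)$, so that $u(\emptyset)=0$. Let
\[
M=\max_{J\ne\emptyset}|u(J)|\,\kappa^{-|J|}e^{\mu\dist(J,Y)} .
\]
We have $u(J)=0$ unless $\gamma_JB$ is even. In that case write $\gamma_J=\gamma_\alpha\gamma_{J'}$. Apply \eqref{eq:kms} to $A=\gamma_{J'}B$, and also to $A=\gamma_{J'}$ if $B$ is even. The terms in which $\alpha'$, or a monomial of $\zeta_\alpha$, touches $Y$ contribute at most $(C_1+1)e^{-\mu\dist(J,Y)}$. Hence
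\begin{align*}
|u(J)|&\le\sum_{\alpha'\in J'}|G_{\alpha\alpha'}|\,|u(J'\setminus\alpha')|+\sum_I|\zeta_\alpha(I)|\,|u(J'\triangle I)|+(C_1+1)e^{-\mu\dist(J,Y)}\\
&\le\Big(M\kappa^{|J|}\big(C_1\kappa^{-2}+\tfrac14\big)+C_1+1\Big)e^{-\mu\dist(J,Y)} .
\end{align*}
So $M\le M/2+C_1+1$. Thus $M$ is bounded uniformly in $L$, which gives Assumption \ref{ass:mix}.
\end{proof}

\section{Bosons}\label{sec:bose}

Clustering and noise are not enough for the entropy formula when the fields commute. Let $q=1$, and let the $c_x$ be bosonic. Put each site independently in a random coherent state of amplitude $A\zeta_x+g_x$, where $A\ge1$, $\zeta_x$ is uniform on $\{\pm1,\pm i\}$, and $g_x$ is an independent standard complex Gaussian. The resulting mixed state is a translation-invariant product state satisfying \eqref{eq:two}. The displacements $g_x$ play the part of the noise in Assumption \ref{ass:noise}.

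\begin{proposition}
For this state $\log\det\cR$ is bounded as $L\to\infty$, but
\[
\liminf_{L\to\infty}\frac1N\Big(\sum_j\Ent(K_j)-\Ent(K)\Big)\ge\log A-C,
\]
with an absolute constant $C$. So \eqref{eq:ent} fails by a multiple of $N$ when $A$ is large.
\end{proposition}

\begin{proof}
Given the amplitudes, the $K_j$ are independent Poisson variables with means $|A\hat\zeta_j+\hat g_j|^2$, where hats denote the unitary Fourier transform. Hence $\Sigma\ge A^2+1$, the variances are bounded, and $\Sigma_{ij}=-A^4/N$ for $i\ne j$. As in Section \ref{sec:ent}, it follows that $\log\det\cR$ is bounded.

Given $\zeta$, the variance of $K_j$ is $3A^2|\hat\zeta_j|^2+2$. An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. By Jensen's inequality,
\[
\Ent(K)\le\Ent(\zeta)+\sum_j\Ent(K_j\mid\zeta)\le N(\log A+C).
\]
On the other hand, by the central limit theorem $\hat\zeta_j$ tends in law to a standard complex Gaussian, uniformly in $j$. So $K_j$ tends to a geometric variable of mean $A^2+1$, whose entropy exceeds $2\log A$. Lower semicontinuity of entropy completes the proof.
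\end{proof}

\section{Sequential coding and Lempel--Ziv parsing}\label{sec:code}

We return to fermions. Define a law $\tilde P$ digit by digit: given $K_1,\dots,K_{k-1}$, the probability that $K_k=1$ is the point of $[\epsilon,1-\epsilon]$ nearest to $p_k+\ell_k$. Apart from $\epsilon$, this rule uses only the means and covariances of the source.

\begin{corollary}
Under Assumptions \ref{ass:mix} and \ref{ass:noise}, $D(P\|\tilde P)\le CN^{-1+\eta}$. Moreover $P$ and $Q$ are mutually contiguous: for any events $A_L$, $P(A_L)\to0$ if and only if $Q(A_L)\to0$.
\end{corollary}

\begin{proof}
Both $p_k$ and $p_k+u_k$ lie in $[\epsilon,1-\epsilon]$, so the truncation cannot move $p_k+\ell_k$ further from either of them. By the chain rule, Theorem \ref{thm:reg} and Proposition \ref{prop:basic}(c),
\[
D(P\|\tilde P)\le C\sum_k\E w_k^2\le CN^{-1+2\eta},\qquad
D(Q\|\tilde P)\le C\sum_k\E_Q\ell_k^2\le C .
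\]
Since $\eta$ is arbitrary, the first claim follows.

For any laws $P_1,P_2$ and any event $A$, we have $P_1(A)\log(1/P_2(A))\le D(P_1\|P_2)+\log2$. By Theorem \ref{thm:ent}, $D(P\|Q)$ is bounded, so $Q(A_L)\to0$ implies $P(A_L)\to0$. Conversely, if $P(A_L)\to0$, then $\tilde P(A_L)\to0$ by Pinsker's inequality. The bound on $D(Q\|\tilde P)$ then gives $Q(A_L)\to0$.
\end{proof}

Thus the ideal code lengths $-\log\tilde P(K)$ have a mean redundancy which tends to zero for the whole string, before any division by its length. Contiguity, in turn, transfers results about ideal gases to these interacting sources. Let $S_L$ be any statistic of the string, such as the number of Lempel--Ziv words or the match-length estimator of \cite{js1}, and let $m_L$ and $t_L>0$ be any constants. Then $(S_L-m_L)/t_L$ tends to zero in probability, or is tight, under $P$ exactly when the same is true under the ideal law $Q$.

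\end{document}
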